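\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\snorm}[1]{\lVert #1 \rVert_\sigma}
\newcommand{\tnorm}[1]{\lVert #1 \rVert_{\mathrm{tr}}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\eh}{\widehat{\varepsilon}}
\newcommand{\tpsi}{\widetilde{\psi}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bfseries An Information Bottleneck Theorem for Trainable Quantum Data Encodings\par}
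\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A quantum classifier with a fixed data encoding generalizes if its states carry little information about the input. This guarantee is lost when the encoding is trained, and the known margin bound then pays for every encoding parameter. We show that the states of the trained circuit are enough, provided that they are examined at every layer. Consider an $n$-qubit circuit with $T$ data uploads and arbitrary trainable unitaries between them. If the training states at each layer lie close to some $r$-dimensional subspace, then a training margin $\gamma$ generalizes from $\Otil\big(nT^2(r^2+rT^2/\gamma^4)\big)$ examples. The subspaces may depend on the sample, and the circuit may have exponentially many parameters. For pure states this proves a layerwise information bottleneck principle. We show that the principle is false if only the last layer is examined, and false for mixed states even when each layer holds at most one bit about the input. The same method gives a norm-based bound for all layers with an optimal margin term, and it improves on parameter counting by a power for unrestricted circuits of any fixed depth. The proof replaces a cover of the hypothesis class by a short quantum state from which the outputs can be estimated.
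\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum neural network (QNN) for classical data typically alternates gates that load the input with gates that are trained \citep{perezsalinas2020}. The standard generalization guarantee for such a model counts its trainable gates \citep{caro2022}. That count is the same whether the network has learned a rule or memorized random labels, and QNNs can do both \citep{gilfuster2024}. Telling the two apart requires a quantity that depends on the trained model.

Two such quantities are well understood for \emph{fixed} encodings. One is the margin \citep{hur2025}. The other is the information that the encoded state carries about the input. \citet{banchi2021} bounded the generalization error by this information, and proposed training the encoding to keep it small. Their theorem does not cover that procedure, since it requires the encoding to be chosen before the sample is drawn.

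\citet{ryu2026} extended the margin bound to \emph{trainable} encodings, at the price of an additive term $\sqrt{L/m}$ for $L$ encoding parameters and $m$ examples. In their experiments, however, combining the margin with the parameter count gave no significant gain over the margin alone. The term also becomes vacuous for expressive encoders, because a single unrestricted layer has $L\approx 4^n$. This raises the question of whether something visible in the trained circuit can take the place of $L$.

We show that the dimension occupied by the training states can. The difficulty is that a low-dimensional subspace chosen by the learner is still a very large object. Specifying $r$ directions in an $n$-qubit space takes about $r2^n$ real numbers, and the next upload may be sensitive to all of them. We avoid specifying them by storing each layer in a quantum state.

Our contributions are as follows.
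\begin{itemize}
\item We prove a margin bound that holds simultaneously for all trainable unitaries and measurements. It depends on the trained model only through its margins and the spectra of its average hidden states (Theorem~\ref{thm:main}). The uploads are arbitrary and may be noisy. For pure states, the information measure of \citet{banchi2021}, maximized over layers, therefore controls the generalization of trained encodings (Corollary~\ref{cor:ib}).
\item We extend the distance-based bound of \citet{hur2025} from the last layer to every layer, with no parameter count (Theorem~\ref{thm:distance}). Its margin term is optimal up to logarithms in width, depth, distance, and margin together (Theorem~\ref{thm:lower}). With no restriction on the layers, a margin still saves a power of the parameter count at every fixed depth (Theorem~\ref{thm:free}).
\item We identify the limits of the information bottleneck principle. Exponentially many labels can be memorized with one bit of information in the last layer (Proposition~\ref{prop:last}). For mixed states, they can be memorized with one bit in every layer (Theorem~\ref{thm:mixed}).
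\end{itemize}

Taken together, the results say that a circuit can memorize with a large margin only if some layer spreads the training states over many dimensions.

\section{Related Work}
\label{sec:related}

\paragraph{Margins and compression in classical learning.}
Norm-based margin bounds for deep networks are proved by covering one layer at a time \citep{bartlett2017}. Compression bounds instead replace the trained network by a smaller one \citep{arora2018}. The closest classical analogue of Theorem~\ref{thm:main} is due to \citet{suzuki2020}, who use the spectra of hidden-layer covariances. Their compression selects neurons, which suits coordinatewise activations, whereas an upload may mix all $2^n$ coordinates. From \citet{daniely2019} we take the idea of replacing a model by a short unbiased estimator and tracking its variance through the layers. Their estimators are described by bits, and ours by qubits.

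\paragraph{Generalization in QML.}
Encoding-dependent bounds \citep{caro2021} avoid the parameter count by counting the accessible Fourier frequencies. They do not depend on the trained model, and for angle encodings they grow exponentially with the number of features. The PAC-Bayesian bounds of \citet{rodriguez2026} do depend on the trained model and cover re-uploading. They involve norms and sparsities of process matrices, which are exponential in $n$ for generic unitary layers. For a fixed encoding, a trainable measurement in dimension $N$ has fat-shattering dimension of order $N/\gamma^2$ \citep{cheng2016}.

\paragraph{States as programs.}
\citet{aaronson2007} showed that the sample complexity of learning a quantum state is linear in its number of qubits. A class that can be run from a short program state therefore has small capacity, a principle that \citet{wang2026} applies to noisy phase processes. Applying an operator by swapping with copies of a state goes back to \citet{lloyd2014}. \citet{marvian2016} used it to emulate a unitary on a low-dimensional subspace. We use the same swap identity, but to build an unbiased observable instead of a channel. Its variance gives the optimal margin term and the saving at fixed depth.

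\section{Preliminaries}
\label{sec:prelim}

\paragraph{Re-uploading QNNs.}
Let $\sQ=\bbC^N$, $N=2^n$, be the register on which training acts, and let $\sE$ be an environment of any finite dimension. Operators on $\sQ$ are extended by the identity on $\sE$. The \emph{uploads} $W_1(x),\dots,W_T(x)$ are unitaries on $\sQ\otimes\sE$. They are arbitrary measurable functions of the input, fixed before the sample is drawn. A \emph{QNN} $h$ consists of unitaries $U_1,\dots,U_T$ and a POVM $\{E_i\}_{i=1}^k$ on $\sQ$, with $k\ge2$. It computes
\begin{equation}
\label{eq:model}
\psi_1(x)=W_1(x)|0\rangle,\qquad
\psi_{j+1}(x)=W_{j+1}(x)U_j\psi_j(x),\qquad
h(x)_i=\psi_T(x)^\dagger U_T^\dagger E_iU_T\psi_T(x).
\end{equation}
All gates between two uploads are merged into one $U_j$, so $T$ does not limit the number of parameters. Fixed noise channels can be absorbed into the uploads through $\sE$. We call the circuit \emph{pure} if $\sE$ is trivial.

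\paragraph{Margins.}
The sample $(x_1,y_1),\dots,(x_m,y_m)$, $m\ge2$, is drawn i.i.d.\ from a distribution $\cD$. Write $\cM(v,y)=v_y-\max_{i\ne y}v_i$. The risk is $R(h)=\Pr_{\cD}[\cM(h(x),y)\le0]$, so ties count as errors. The empirical margin loss $\widehat R_\gamma(h)$ is the fraction of the sample with $\cM(h(x_i),y_i)\le\gamma$. Throughout, $0<\gamma\le1$ and $0<\delta<1$ are fixed. The spectral and trace norms are $\snorm{\cdot}$ and $\tnorm{\cdot}$.

\paragraph{Known bounds.}
For a fixed encoding $x\mapsto\rho(x)$ and two classes, \citet{banchi2021} bound the estimation error by $O(\sqrt{\cB/m})$ plus a confidence term, where
\begin{equation}
\label{eq:banchi}
\cB=\Big(\tr\sqrt{\bbE_x\,\rho(x)^2}\Big)^2 .
\end{equation}
The logarithm of $\cB$ is the R\'enyi-2 mutual information between the input and the state. For trainable encodings the following is known. We quote it only for comparison.

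\begin{theorem}[\citealp{ryu2026}]
\label{thm:known}
Consider a pure circuit with a fixed POVM whose encoder has $L$ trainable gates $e^{iH_l\phi_l}$, with fixed generators and $|\phi_l|\le\pi$. Suppose the last unitary satisfies $\|U_T-U_{\mathrm{ref}}\|_{2,1}\le b$, where $\|\cdot\|_{2,1}$ sums the column norms, and let $E=(\sum_i\snorm{E_i}^2)^{1/2}$. With probability at least $1-\delta$, all such models satisfy
\[
R(h)\le\widehat R_\gamma(h)+\Otil\bigg(\frac{bE}{\gamma}\sqrt{\frac nm}+\sqrt{\frac Lm}+\sqrt{\frac{\ln(2/\delta)}m}\bigg).
\]
\end{theorem}

\section{Margin Bounds from Hidden States}
\label{sec:theory}

\paragraph{Hidden states.}
The state entering the $j$th trainable layer is $\rho_j(x)=\tr_{\sE}\psi_j(x)\psi_j(x)^\dagger$. Define its training average, and the total weight outside the $r$ leading directions, by
\[
\widehat\rho_j=\frac1m\sum_{i=1}^m\rho_j(x_i),\qquad
\Lambda_r(h)=\sum_{j=1}^T\sum_{l>r}\lambda_l(\widehat\rho_j),
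\]
with eigenvalues in decreasing order. For a pure circuit, the nonzero eigenvalues of $\widehat\rho_j$ are those of the Gram matrix of $\psi_j(x_1),\dots,\psi_j(x_m)$ divided by $m$. From here on, $\Otil$ hides only an absolute constant and a factor of at most $\ln^2(2km)$.

\begin{theorem}
\label{thm:main}
Fix any uploads. With probability at least $1-\delta$, every QNN $h$ and every integer $r\ge1$ satisfy
\begin{equation}
\label{eq:bound}
R(h)\le\eh+\Otil\Bigg(\sqrt{\frac{\eh\,\big(\cC+\ln(2/\delta)\big)}m}+\frac{\cC+\ln(2/\delta)}m\Bigg),
\end{equation}
where
\[
\eh=\widehat R_\gamma(h)+\frac{256\,T}{\gamma^2}\Lambda_r(h),\qquad
\cC=nT^2\Big(r^2+\frac{rT^2}{\gamma^4}\Big).
\]
\end{theorem}

The right-hand side is determined by the trained circuit on the training sample. Nothing is assumed about its hidden states on other inputs, its parameterization, or the training algorithm. When the hidden states have polynomial dimension, polynomially many examples suffice at polynomial depth, even if $L$ is exponential in $n$. For small $L$, Theorem~\ref{thm:known} can still be the better bound.

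Choosing $r$ according to the spectra turns the theorem into an entropy bound.

\begin{corollary}[Information bottleneck]
\label{cor:ib}
Let $\widehat\cB(h)=\max_j\big(\tr\sqrt{\widehat\rho_j}\big)^2$. With probability at least $1-\delta$, every QNN $h$ satisfies
\[
R(h)\le2\widehat R_\gamma(h)+\Otil\Bigg(\frac{T^2}{\gamma^2}\bigg(\frac{n\,\widehat\cB(h)^2}m\bigg)^{1/3}+\frac{\ln(2/\delta)}m\Bigg).
\]
\end{corollary}

For a pure circuit $\rho_j(x)^2=\rho_j(x)$, so $\widehat\cB(h)$ is exactly the information measure \eqref{eq:banchi}, evaluated on the training inputs and maximized over layers. The corollary also constrains memorization. If the labels are uniformly random, then $R(h)\ge1/2$. With high probability, any circuit that fits them with margin above $\gamma$ must therefore have $\widehat\cB(h)\ge\gamma^3T^{-3}\sqrt{m/n}$, up to constants and logarithms.

\paragraph{Distance from a reference circuit.}
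The same method applies when the layers, instead of the states, have low complexity.

\begin{theorem}
\label{thm:distance}
Fix any uploads, a POVM, reference unitaries $U_j^{\mathrm{ref}}$, and $b\ge1$. With probability at least $1-\delta$, every QNN with $\tnorm{U_j-U_j^{\mathrm{ref}}}\le b$ for all $j$ satisfies \eqref{eq:bound} with $\eh=\widehat R_\gamma(h)$ and $\cC=nT^2(b/\gamma^2+b^2)$. In particular,
\[
R(h)\le\widehat R_\gamma(h)+\Otil\bigg(\frac{T\sqrt b}{\gamma}\sqrt{\frac nm}+Tb\sqrt{\frac nm}+\sqrt{\frac{\ln(2/\delta)}m}\bigg).
\]
\end{theorem}

Since $\tnorm{\cdot}\le\|\cdot\|_{2,1}$, the hypothesis holds whenever each layer obeys the distance bound that Theorem~\ref{thm:known} imposes on the last one. Both $L$ and $E$ disappear, and the margin is normalized by $\sqrt b$ per layer in place of $b$.

\paragraph{Unrestricted layers.}
A margin helps even when neither the states nor the layers are constrained.

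\begin{theorem}
\label{thm:free}
Fix any uploads. With probability at least $1-\delta$, every QNN satisfies \eqref{eq:bound} with $\eh=\widehat R_\gamma(h)$ and
\[
\cC=\frac{nT^2N}{\gamma^2}\big(1+N\gamma^2\big)^{1-\frac1{2T-1}}.
\]
\end{theorem}

For $T=1$ this is the fixed-encoding value $N/\gamma^2$, up to the factor $n=\log_2N$. For fixed $T\ge2$ and $\gamma$, the encoder has $L=\Theta(N^2)$ parameters, while $\cC=O\big(L^{1-1/(4T-2)}\ln L\big)$.

\paragraph{Proof sketch.}
Appendix~\ref{app:proof} contains the complete proofs. (1)~We insert projectors onto the leading eigenspaces of the $\widehat\rho_j$, so that every trainable factor has trace norm at most $r$. The truncated circuit is close to the original on any input where it loses little norm. Its norm is one of its own outputs, so this closeness can be carried from the sample to $\cD$ along with the margin. (2)~Each output of the truncated circuit is a matrix element of a product of trainable and known operators. We estimate it from a state that depends only on the trainable ones.

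To make this precise, fix integers $q,\ell\ge1$ and a real $\beta\ge1$. A \emph{dictionary} is a family of positive semidefinite operators $B_{j,a}$ on $\sQ$, for $1\le j\le q$ and $1\le a\le\ell$, such that $B_j=\sum_aB_{j,a}$ satisfies $\tr B_j\le\beta$ and $\snorm{B_j}\le4$. A \emph{query} consists of unit vectors $u,v$ and contractions $G_1,\dots,G_{q-1}$ on $\sQ\otimes\sE$, operators $A_j^0$ on $\sQ$, and complex numbers $|c_{j,a}|\le1$. Its \emph{value} on a dictionary is
\begin{equation}
\label{eq:query}
f=u^\dagger A_qG_{q-1}A_{q-1}\cdots G_1A_1v,\qquad A_j=A_j^0+\sum_ac_{j,a}B_{j,a}.
\end{equation}
The pair is \emph{admissible} if $f$ is real and $\snorm{A_j}\le1$ for all $j$.

\begin{lemma}[Swap estimator]
\label{lem:swap}
For every integer $K\ge1$, one can assign a state $\Omega$ to each dictionary and a Hermitian operator $F$ to each query, all on one space of dimension $((\ell+1)N)^{qK}$, such that every admissible pair satisfies
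\[
\tr\big[\Omega\,(F-fI)^2\big]\le\frac4\beta\bigg[\Big(1+\frac{\beta^2}K\Big)^q-1\bigg].
\]
\end{lemma}

The variance does not depend on $N$, which enters only through the number of qubits of $\Omega$. The prefactor $1/\beta$ is responsible for the $\sqrt b$ in Theorem~\ref{thm:distance} and for the saving in Theorem~\ref{thm:free}. (3)~Majority votes over copies of $\Omega$ turn the estimates into reliable tests. These tests need not commute, so we merge them into one bounded observable per example with an operator monotone function. (4)~A matrix concentration inequality compares the empirical and true means of this observable on all states at once.

The state $\Omega$ appears only in the analysis and is never prepared.

\section{Lower Bounds}
\label{sec:lower}

A family of QNNs \emph{shatters} $d$ inputs with margin $\gamma$ if every binary labeling of them is realized by some member with all margins at least $\gamma$. If $d\ge2$, then for every learning algorithm there is a distribution, realized with that margin, on which its risk is $\Omega(\min\{1,d/m\})$ with constant probability \citep{ehrenfeucht1989}. The constructions below are given in Appendix~\ref{app:lower}.

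\subsection{Width, depth, and margin}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ such that the following hold for all $T\ge2$, with pure circuits and suitable uploads.
\begin{enumerate}
\item[(a)] Let $r\ge2$ and $n\ge2\log_2r+2$. The QNNs whose hidden states span at most $r$ dimensions at every layer shatter $\Omega(nTr)$ inputs with margin $1$.
\item[(b)] Let $b\ge4$, $\gamma\le1/4$, and $n\ge C\ln(bT/\gamma)$. For a fixed POVM, the QNNs with $\tnorm{U_j-I}\le b$ for all $j$ shatter $\Omega(nT^2b/\gamma^2)$ inputs with margin $2\gamma$.
\end{enumerate}
\end{theorem}

By (a), the polynomial dependence of Theorem~\ref{thm:main} on each of $n$, $T$, and $r$ is necessary, and the linear dependence on $n$ is optimal. Part (b) matches the margin term of Theorem~\ref{thm:distance}. For $b\le1/\gamma^2$ it matches the whole of $\cC$.

\subsection{Limits of the information bottleneck}

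Corollary~\ref{cor:ib} examines every layer. It is not enough to examine the final encoded state, as one does for a fixed encoding.

\begin{proposition}
\label{prop:last}
For $n\ge2$ and $T=2$, there is a family of pure QNNs that shatters $2^{n-1}$ inputs with margin $1$, although the final encoded states $\psi_2(x)$ span at most two dimensions.
\end{proposition}

For mixed states, Corollary~\ref{cor:ib} remains valid, but $\widehat\cB(h)$ then measures entropy and not information about the input. The distinction cannot be removed.

\begin{theorem}
\label{thm:mixed}
For infinitely many $n$, there are uploads with $T\le n^2$ and a family of QNNs that shatters at least $2^{(n-1)/2}$ inputs with margin $1$, although $\rho_j(x)\preceq2I/N$ for every member, layer, and input. In particular, the quantity \eqref{eq:banchi} is at most $2$ at every layer, for every input distribution.
\end{theorem}

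\section{Conclusion}
\label{sec:conclusion}

The generalization of a trained quantum encoding can be certified from its training margins and the spectra of its hidden states, with no reference to its parameters (Theorem~\ref{thm:main}). For pure circuits this justifies the information bottleneck as a training principle, as long as it is imposed at every layer. For noisy circuits, a guarantee of this kind needs the entropy of the hidden states, since their information about the input does not suffice (Theorem~\ref{thm:mixed}).

We have not determined the optimal power of $r$, which lies between $1$ and $2$, and we do not claim that the powers of $T$ and $1/\gamma$ in Theorem~\ref{thm:main} are optimal. The results do not cover trainable classical preprocessing inside the uploads. Some restriction on it is unavoidable, since an arbitrary preprocessor can upload a memorized label into a single qubit. Whether the hidden spectra improve on the margin as an empirical predictor, under the protocols used by \citet{ryu2026}, remains to be tested.

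\clearpage
\appendix

\section{Proofs of the Upper Bounds}
\label{app:proof}

Theorems~\ref{thm:main}--\ref{thm:free} all follow from one statement about dictionaries, with explicit constants. Fix $q,\ell,\beta$ as in Section~\ref{sec:theory} and a precision $0<\epsilon\le1$. Suppose that each example $z=(x,y)$ is assigned between one and $k$ queries and corresponding real thresholds $t_i$, measurably and before the sample is drawn. Call a dictionary admissible if it is admissible with all of these queries. Write $f_i(z)$ for their values and $g(z)=\min_i\,(f_i(z)-t_i)$.

\begin{theorem}[Explicit bound for dictionaries]
\label{thm:full}
Let
\[
K=\bigg\lceil\frac{16q\beta}{\epsilon^2}\big(1+\beta\epsilon^2\big)^{1-1/q}\bigg\rceil,\qquad
s=\big\lceil8\ln(km^2)\big\rceil,\qquad
\kappa=\frac{sqK\ln\big((\ell+1)N\big)+\ln(m/\delta)}m .
\]
With probability at least $1-\delta$, every admissible dictionary satisfies
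\[
\Pr_{z\sim\cD}\big[g(z)\le-\epsilon\big]\le\widehat p+3\sqrt{\widehat p\,\kappa}+8\kappa,
\]
where $\widehat p$ is the fraction of the sample with $g(z)<\epsilon$.
\end{theorem}

We always take $\ell=\max\{4,k\}$, and then
\begin{equation}
\label{eq:kappa}
m\kappa=O\bigg(\frac{nq^2\beta}{\epsilon^2}\big(1+\beta\epsilon^2\big)^{1-1/q}\ln^2(2km)+\ln\frac1\delta\bigg)
=\Otil\bigg(nq^2\Big(\frac\beta{\epsilon^2}+\beta^2\Big)+\ln\frac1\delta\bigg).
\end{equation}
The next three subsections prove Theorem~\ref{thm:full}, and the remaining ones apply it.

\subsection{The Swap Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
A \emph{cell} is a system $\bbC^{\ell+1}\otimes\sQ'$, where $\sQ'$ is a copy of $\sQ$. Given a dictionary, put
\[
\omega_j=\frac1\beta\sum_{a=1}^\ell|a\rangle\langle a|\otimes B_{j,a}
+\Big(1-\frac{\tr B_j}\beta\Big)|0\rangle\langle0|\otimes\frac IN,
\qquad
\Omega=\bigotimes_{j=1}^q\omega_j^{\otimes K}.
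\]
Each $\omega_j$ is a state of one cell, and the cells of $\Omega$ are indexed by $(j,l)\in[q]\times[K]$. Given a query, put
\[
X_{j,l}=\beta\sum_{a=1}^\ell c_{j,a}|a\rangle\langle a|\otimes\mathrm{SWAP}_{\sQ'\sQ},\qquad
\widehat A_j=A_j^0+\frac1K\sum_{l=1}^KX_{j,l},\qquad
\widehat f=u^\dagger\widehat A_qG_{q-1}\cdots G_1\widehat A_1v,
\]
where $X_{j,l}$ acts on cell $(j,l)$ and on $\sQ$. The vectors $u,v$ contract $\sQ\otimes\sE$, so $\widehat f$ is an operator on the cells. It depends only on the query. Let $F=(\widehat f+\widehat f^\dagger)/2$.

\emph{Mean.} Define the partial expectation over cell $(j,l)$ by $Y\mapsto\tr_{(j,l)}[(\omega_j\otimes I)Y]$. This map is positive, and factors that act trivially on the cell can be pulled out of it on either side. Let $\bbE_j$ be the composition of these maps over $l\in[K]$. Since $\tr_{\sQ'}[(B\otimes I)\,\mathrm{SWAP}]=B$,
\[
\bbE_jX_{j,l}=\sum_ac_{j,a}B_{j,a}=:\Delta_j,\qquad\bbE_j\widehat A_j=A_j .
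\]
Different $\widehat A_j$ use different cells, so $\tr[\Omega\widehat f\,]=f$.

\emph{One factor.} Let $Z\succeq0$ act on $\sQ\otimes\sE$, and expand $\widehat A_j=A_j+K^{-1}\sum_l(X_{j,l}-\Delta_j)$. Any term of $\widehat A_j^\dagger Z\widehat A_j$ in which some cell occurs exactly once has expectation zero. Therefore
\[
\bbE_j\big[\widehat A_j^\dagger Z\widehat A_j\big]
=A_j^\dagger ZA_j+\frac1K\Big(\bbE_j\big[X_{j,1}^\dagger ZX_{j,1}\big]-\Delta_j^\dagger Z\Delta_j\Big).
\]
Conjugation by the swap moves $Z$ from $\sQ\otimes\sE$ to $\sQ'\otimes\sE$, which gives
\[
\bbE_j\big[X_{j,1}^\dagger ZX_{j,1}\big]
=\beta\sum_a|c_{j,a}|^2\,I_{\sQ}\otimes\tr_{\sQ}[B_{j,a}Z]
\preceq\beta\,I_{\sQ}\otimes\tr_{\sQ}[B_jZ].
\]
The inequality uses $\tr_{\sQ}[BZ]=\tr_{\sQ}[B^{1/2}ZB^{1/2}]\succeq0$ for $B\succeq0$.

Now suppose that $Z\preceq ww^\dagger+tI$ with $\|w\|_2\le1$ and $t\ge0$. The positive operator $\tr_{\sQ}[B_jww^\dagger]$ has trace $w^\dagger B_jw\le4$, so $\tr_{\sQ}[B_jZ]\preceq(4+\beta t)I_{\sE}$. As $A_j$ is a contraction,
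\begin{equation}
\label{eq:step}
\bbE_j\big[\widehat A_j^\dagger Z\widehat A_j\big]\preceq(A_j^\dagger w)(A_j^\dagger w)^\dagger+t'I,
\qquad t'=t+\frac\beta K(4+\beta t).
\end{equation}
Equivalently, $t'+4/\beta=(1+\beta^2/K)(t+4/\beta)$. Conjugating by a contraction $G$ preserves the form of the bound, with $w$ replaced by $G^\dagger w$ and the same $t$.

\emph{All factors.} We have
\[
\widehat f^\dagger\widehat f=v^\dagger\widehat A_1^\dagger G_1^\dagger\cdots\widehat A_q^\dagger\,uu^\dagger\,\widehat A_q\cdots G_1\widehat A_1v .
\]
Apply $\bbE_q,\dots,\bbE_1$ in this order, starting from $w=u$ and $t=0$. After $q$ uses of \eqref{eq:step}, the vector satisfies $|v^\dagger w|=|f|$ and the scalar equals $t_*=(4/\beta)[(1+\beta^2/K)^q-1]$. Thus $\tr[\Omega\widehat f^\dagger\widehat f\,]\le f^2+t_*$, and $Y=\widehat f-fI$ satisfies $\tr[\Omega Y^\dagger Y]\le t_*$.

The operator $\widehat f^\dagger$ has the same form as $\widehat f$, with the factors in reverse order, adjoints in place of $A_j^0$ and $G_j$, and conjugated coefficients. The same argument therefore gives $\tr[\Omega YY^\dagger]\le t_*$. Finally, $f$ is real, so
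\[
(F-fI)^2=\Big(\frac{Y+Y^\dagger}2\Big)^2\preceq\Big(\frac{Y+Y^\dagger}2\Big)^2+\Big(\frac{Y-Y^\dagger}{2i}\Big)^2=\frac{Y^\dagger Y+YY^\dagger}2 .\qedhere
\]
\end{proof}

\subsection{One Bounded Observable per Example}

Let $\nu=\beta\epsilon^2/16$. By the mean value theorem and the choice of $K$ in Theorem~\ref{thm:full},
\[
(1+\nu)^{1/q}-1\ge\frac\nu{q(1+\nu)^{1-1/q}}\ge\frac{\beta^2}K .
\]
The bound in Lemma~\ref{lem:swap} is therefore at most $4\nu/\beta=\epsilon^2/4$. Let $F_{z,i}$ be the observable for the $i$th query of $z$. By Chebyshev's inequality, measuring it on $\Omega$ gives an outcome at distance less than $\epsilon$ from $f_i(z)$ with probability at least $3/4$.

On $s$ copies of the space, let $\Pi_{z,i}$ be the projector for the event that more than half of the $s$ outcomes of $F_{z,i}$ lie below $t_i$. Hoeffding's inequality and $e^{-s/8}\le1/(km^2)$ give
\[
\tr[\Omega^{\otimes s}\Pi_{z,i}]\ge1-\frac1{km^2}\ \text{ if }f_i(z)\le t_i-\epsilon,\qquad
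\tr[\Omega^{\otimes s}\Pi_{z,i}]\le\frac1{km^2}\ \text{ if }f_i(z)\ge t_i+\epsilon .
\]
As in the quantum OR lemma of \citet{harrow2017}, we combine the tests through a function of their sum. Put
\[
M_z=\varphi\Big(\sum_i\Pi_{z,i}\Big),\qquad\varphi(t)=1-\frac1{1+mt}.
\]
Then $0\preceq M_z\preceq I$ and $M_z\preceq m\sum_i\Pi_{z,i}$. Matrix inversion reverses order, so $M_z\succeq\varphi(\Pi_{z,i})=\frac m{m+1}\Pi_{z,i}$ for each $i$. Consequently
\begin{equation}
\label{eq:sandwich}
\mathbf 1\big[g(z)\le-\epsilon\big]-\frac1m\le\tr[\Omega^{\otimes s}M_z]\le\mathbf 1\big[g(z)<\epsilon\big]+\frac1m .
\end{equation}
The operator $M_z$ does not depend on the dictionary. It acts in dimension $J=((\ell+1)N)^{sqK}$.

\subsection{Uniform Convergence over States}

This step is a matrix version of the argument of \citet{catoni2007}. We use Lemma~3.4 of \citet{tropp2012}: independent bounded random Hermitian matrices $Y_i$ satisfy
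\[
\bbE\tr\exp\Big(\sum_iY_i\Big)\le\tr\exp\Big(\sum_i\ln\bbE e^{Y_i}\Big).
\]
Let $\overline M=\bbE_{z\sim\cD}M_z$, $\widehat M=m^{-1}\sum_iM_{z_i}$, and $\theta>0$. By convexity, $e^{-\theta M_z}\preceq I-(1-e^{-\theta})M_z$. Together with $\ln Y\preceq Y-I$, this gives $\ln\bbE e^{-\theta M_z}\preceq-(1-e^{-\theta})\overline M$. Apply the lemma to the matrices $-\theta M_{z_i}$ and the constant matrix $m(1-e^{-\theta})\overline M$ to obtain
\[
\bbE\tr\exp\Big(m(1-e^{-\theta})\overline M-m\theta\widehat M\Big)\le J .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
(1-e^{-\theta})\overline M\preceq\theta\widehat M+\kappa I\qquad\text{for all }\theta\in\{1/m,2/m,\dots,1\}.
\]
On this event take any admissible dictionary, and let $p=\tr[\Omega^{\otimes s}\overline M]$ and $a=\tr[\Omega^{\otimes s}\widehat M]\le1$. Since $1-e^{-\theta}\ge\theta/(1+\theta)$,
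\[
p\le a+\theta a+\kappa/\theta+\kappa .
\]
Note that $\kappa\ge1/m$. If $a\le\kappa$, take $\theta=1$. Otherwise $\sqrt{\kappa/a}\in[1/m,1]$, and rounding it up to the grid at most doubles it. In both cases $p\le a+3\sqrt{a\kappa}+3\kappa$. By \eqref{eq:sandwich}, $\Pr[g(z)\le-\epsilon]\le p+\kappa$ and $a\le\widehat p+\kappa$. Combining these three inequalities proves Theorem~\ref{thm:full}. \qed

\subsection{Truncating the Circuit}

Let $P_1,\dots,P_T$ be orthogonal projectors on $\sQ$, and let $P_j^\perp=I-P_j$. Suppressing the input $x$, define
\[
\tpsi_1=\psi_1,\qquad\tpsi_{j+1}=W_{j+1}U_jP_j\tpsi_j,\qquad\tpsi=P_T\tpsi_T,\qquad\eta=1-\|\tpsi\|_2^2 .
\]

\begin{lemma}
\label{lem:leak}
For every input, $\|\psi_T-\tpsi\|_2\le\sqrt{T\eta}$ and $\eta\le4\sum_j\|P_j^\perp\psi_j\|_2^2$.
\end{lemma}

The second inequality is the quantum union bound of \citet{gao2015}. We include a short proof along the lines of \citet{odonnell2022}.

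\begin{proof}
Only the projectors change the norm, so $\eta=\sum_j\|P_j^\perp\tpsi_j\|_2^2$. The $j$th projection increases the distance between the two evolutions by at most $\|P_j^\perp\tpsi_j\|_2$. The first claim follows by Cauchy--Schwarz. The unitaries also preserve the inner product of the two evolutions, so
\[
1-\langle\psi_T,\tpsi\rangle=\sum_j\langle P_j^\perp\psi_j,P_j^\perp\tpsi_j\rangle .
\]
The left side has modulus at least $1-\sqrt{1-\eta}\ge\eta/2$. The right side has modulus at most $\big(\eta\sum_j\|P_j^\perp\psi_j\|_2^2\big)^{1/2}$. This gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Splitting the Hermitian and anti-Hermitian parts of an operator $V$ into positive and negative parts gives
\begin{equation}
\label{eq:split}
V=V^{(1)}-V^{(2)}+iV^{(3)}-iV^{(4)},\quad V^{(a)}\succeq0,\quad
\tr\sum_aV^{(a)}\le2\tnorm V,\quad\Big\lVert\sum_aV^{(a)}\Big\rVert_\sigma\le2\snorm V .
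\end{equation}
The four coefficients do not depend on $V$.

\paragraph{The dictionary and the queries.}
Fix $r$. We may absorb $U_T$ into the POVM. Given a QNN and projectors $P_j$ of rank at most $r$, put $V_j=U_jP_j$. For real coefficients $|c_a|\le1$,
\[
\tpsi^\dagger\Big(\sum_ac_aE_a\Big)\tpsi
=\psi_1^\dagger\,V_1^\dagger W_2^\dagger\cdots V_{T-1}^\dagger W_T^\dagger
\Big(\sum_ac_aP_TE_aP_T\Big)W_TV_{T-1}\cdots W_2V_1\,\psi_1 .
\]
This has the form \eqref{eq:query} with $q=2T-1$, $\beta=2r$, and $A_j^0=0$. Each $V_j$ and each $V_j^\dagger$ is a separate factor, stored through \eqref{eq:split}. The middle factor is stored as the operators $P_TE_aP_T$, whose sum is $P_T$. Unused entries are zero. The dictionary depends only on the QNN and the projectors, and the query depends only on $x$ and $(c_a)$. All factors are contractions and the value is real, so the pair is admissible.

Set $\epsilon=\gamma^2/(64T)$. Assign to $(x,y)$ the $k$ queries and thresholds
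\[
f_i=\tpsi^\dagger(E_y-E_i)\tpsi,\quad t_i=\gamma/2\quad(i\ne y),\qquad
f_y=\tpsi^\dagger\tpsi=1-\eta,\quad t_y=1-2\epsilon .
\]
Since $\snorm{E_y-E_i}\le1$, Lemma~\ref{lem:leak} gives
\begin{equation}
\label{eq:close}
\big|h(x)_y-h(x)_i-f_i\big|\le2\sqrt{T\eta}\qquad(i\ne y).
\end{equation}

\paragraph{Test errors.}
If $g(z)>-\epsilon$, then $\eta<3\epsilon$ and $f_i>\gamma/2-\epsilon$ for all $i\ne y$. By \eqref{eq:close},
\[
\cM(h(x),y)>\gamma\Big(\frac12-\frac1{64}-\frac{\sqrt3}4\Big)>0 .
\]
Hence $R(h)\le\Pr[g(z)\le-\epsilon]$.

\paragraph{Training errors.}
If $\cM(h(x),y)>\gamma$ and $\eta\le\epsilon$, then $f_y\ge t_y+\epsilon$, and \eqref{eq:close} gives $f_i>3\gamma/4\ge t_i+\epsilon$ for $i\ne y$. So $g(z)\ge\epsilon$. By Markov's inequality on the sample and Lemma~\ref{lem:leak},
\[
\widehat p\le\widehat R_\gamma(h)+\frac1{\epsilon m}\sum_{i=1}^m\eta(x_i)
\le\widehat R_\gamma(h)+\frac{256\,T}{\gamma^2}\sum_{j=1}^T\tr\big[P_j^\perp\widehat\rho_j\big].
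\]

Theorem~\ref{thm:full} holds for all admissible dictionaries at once, so the projectors may be chosen after the sample is seen. Let $P_j$ project onto the $\min\{r,N\}$ leading eigenvectors of $\widehat\rho_j$. Then $\widehat p\le\eh$, and \eqref{eq:kappa} gives $m\kappa=\Otil(\cC+\ln(1/\delta))$. To cover all $r$, use failure probability $\delta/(r(r+1))$ for each. The added term $\ln(r(r+1))$ is $O(\cC)$. \qed

\subsection{Proof of Corollary~\ref{cor:ib}}

For any state $\rho$ and $l>r$, we have $\sqrt{\lambda_l(\rho)}\le(\tr\sqrt\rho)/r$. Hence $\sum_{l>r}\lambda_l(\rho)\le(\tr\sqrt\rho)^2/r$, and $\Lambda_r(h)\le T\widehat\cB/r$. Let $\alpha=T^2\gamma^{-2}(n\widehat\cB^2/m)^{1/3}$. The claim is trivial if $\alpha>1$. Otherwise take
\[
r=\bigg\lceil\frac{T^2\widehat\cB}{\gamma^2\alpha}\bigg\rceil\le\frac{2T^2\widehat\cB}{\gamma^2\alpha},
\]
where we used $\widehat\cB\ge1$. Then $\eh\le\widehat R_\gamma(h)+256\alpha$ and $\cC\le6nT^6\widehat\cB^2/(\gamma^6\alpha^2)=6\alpha m$. The preceding proof gives $R(h)\le\eh+3\sqrt{\eh\kappa}+8\kappa\le2\eh+11\kappa$ with $m\kappa=\Otil(\cC+\ln(2/\delta))$, and the claim follows. \qed

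\subsection{Proofs of Theorems~\ref{thm:distance} and~\ref{thm:free}}

Neither theorem needs truncation. Use the queries $f_i=h(x)_y-h(x)_i$ for $i\ne y$, with $t_i=\epsilon=\gamma/2$. Then $g(z)=\cM(h(x),y)-\gamma/2$, so $\Pr[g(z)\le-\epsilon]=R(h)$ and $\widehat p\le\widehat R_\gamma(h)$.

For Theorem~\ref{thm:distance}, write $f_i$ in the form \eqref{eq:query} with the $q=2T$ factors $U_j$ and $U_j^\dagger$. The known contractions are the uploads, their adjoints, and the fixed operator $E_y-E_i$. The operators $A^0$ are the reference unitaries and their adjoints. Each difference $U_j-U_j^{\mathrm{ref}}$ has trace norm at most $b$ and spectral norm at most $2$, so \eqref{eq:split} gives a dictionary with $\beta=2b$. The second estimate in \eqref{eq:kappa} gives the stated $\cC$. The displayed consequence follows because $\widehat R_\gamma(h)\le1$ and $R(h)\le1$.

For Theorem~\ref{thm:free}, use the dictionary of Appendix~\ref{app:main} with all $P_j=I$. Then $q=2T-1$ and $\beta=2N$, and the first estimate in \eqref{eq:kappa} gives the stated $\cC$. \qed

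\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts, $\sQ$ consists of an answer qubit, an address register with at least $r'$ basis states, and a table register containing the remaining qubits. Let $d=\lfloor n/2\rfloor$.

\paragraph{Part (a).}
Let $r'=\lfloor r/2\rfloor$. The assumption on $n$ leaves at least $d$ qubits for the table. The inputs are the triples $(c,j,a)\in[r']\times[T-1]\times[d]$, with arbitrary labels $y_{c,j,a}\in\{0,1\}$.

The first upload writes $c$ into the address register. For $l<T$, the layer $U_l$ applies bit flips, controlled on the address, that leave the string $(y_{c,l,a})_{a\le d}$ in the table. On input $(c,j,a)$, the upload $W_{j+1}$ is a CNOT from table bit $a$ to the answer qubit, and the other uploads after the first are the identity. Take $U_T=I$ and measure the answer qubit. The outcome is $y_{c,j,a}$ with certainty.

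At every layer the hidden state is a basis state determined by $c$ and the answer bit. These states span at most $2r'\le r$ dimensions. The number of inputs is $r'(T-1)d=\Omega(nTr)$.

\paragraph{Part (b).}
We store the labels with a small bias in a random access code \citep{ambainis2002} and enlarge the bias by amplitude amplification \citep{brassard2002}. Let $r'=\lfloor b/4\rfloor$. Let $t\le T-1$ be the largest integer with $t\equiv1\pmod4$, so that $t\ge T/5$. Set
\[
\mu=\sin\Big(\frac{\arcsin2\gamma}t\Big)\le\frac12,\qquad
M=\Big\lfloor\frac1{3\mu^2}\Big\rfloor=\Theta(T^2/\gamma^2).
\]
The inputs are the triples $(c,a,i)\in[r']\times[d]\times[M]$, with arbitrary labels $y_{c,a,i}\in\{\pm1\}$.

There are four-wise independent uniform signs $\xi_1(w),\dots,\xi_M(w)$ on a uniform sample space of size $O(M^2)$ \citep{alon1986}. For $v\in\mathbb R^M$, the variable $X=\sum_iv_i\xi_i$ has $\bbE X^2=\|v\|_2^2$ and $\bbE X^4\le3\|v\|_2^4$. By H\"older's inequality,
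\[
\bbE|X|\ge\frac{(\bbE X^2)^{3/2}}{(\bbE X^4)^{1/2}}\ge\frac{\|v\|_2}{\sqrt3}.
\]
The left side is the support function of the compact convex set $\{\bbE_w[\phi(w)\xi(w)]:|\phi|\le1\}$. This set therefore contains the Euclidean ball of radius $1/\sqrt3$, and hence $\{\pm\mu\}^M$. For each $(c,a)$, choose $|\phi_{c,a}|\le1$ with $\bbE_w[\phi_{c,a}(w)\xi_i(w)]=\mu y_{c,a,i}$ for all $i$.

Draw $w$ uniformly, and then draw independent signs $\tau_1,\dots,\tau_d$ with means $\phi_{c,a}(w)$. Let $p_c$ be the law of $(w,\tau)$, and let $s_c=\sum_{w,\tau}\sqrt{p_c(w,\tau)}\,|w,\tau\rangle$. For $C$ large enough, this state fits in the table register. Let $Z_{a,i}$ be diagonal, with entry $\tau_a\xi_i(w)$ on $|w,\tau\rangle$ and entry $1$ on unused basis states. It does not depend on the labels, and
\[
Z_{a,i}^2=I,\qquad s_c^\dagger Z_{a,i}s_c=\mu y_{c,a,i}.
\]

The first upload prepares $|+\rangle|c\rangle|0\rangle$. Controlled on the address, $U_1$ applies the Householder reflection that takes $|0\rangle$ to the real vector $s_c$. For $2\le j\le t+1$, the upload $W_j$ applies $Z_{a,i}$ controlled on the answer qubit, and
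\[
U_j=I-2\,I_2\otimes\sum_{c\le r'}|c\rangle\langle c|\otimes s_cs_c^\dagger .
\]
All later gates are the identity. Every $U_j-I$ has rank at most $2r'$, so $\tnorm{U_j-I}\le4r'\le b$.

Up to a global sign, the final state of the answer and table registers is $(|0\rangle s_c+|1\rangle G^ts_c)/\sqrt2$, where $G=(2s_cs_c^\dagger-I)Z_{a,i}$. On the plane spanned by $s_c$ and $Z_{a,i}s_c$, this product of two reflections is a rotation by $\arccos(\mu y_{c,a,i})$. Measuring the answer qubit in the basis $|\pm\rangle$ gives
\[
h_+-h_-=\cos\big(t\arccos(\mu y_{c,a,i})\big)=\sin\big(t\arcsin(\mu y_{c,a,i})\big)=2\gamma\,y_{c,a,i},
\]
where the middle equality uses $t\equiv1\pmod4$. The number of inputs is $r'dM=\Omega(nT^2b/\gamma^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:last}}

Let $x\in\{0,1\}^{n-1}$, and let both uploads add $x$ modulo $2$ to the first $n-1$ qubits. Given a labeling $y$, take $U_1|x\rangle|s\rangle=|x\rangle|s\oplus y(x)\rangle$ and $U_2=I$. Then $\psi_2(x)=|0\rangle|y(x)\rangle$, and measuring the last qubit returns the label with certainty. \qed

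\subsection{Proof of Theorem~\ref{thm:mixed}}

The circuit evaluates a polynomial along a random line through the input, as in the instance-hiding scheme of \citet{beaver1990}. Let $v\ge2$ be a power of two. Let $\bbF$ be the field with $T=v^2$ elements, and let $\zeta$ generate its multiplicative group. Fix an $\bbF_2$-linear map $\pi:\bbF\to\bbF_2$ with $\pi(1)=1$. The register holds an address $a\in\bbF^v$ and an answer bit $s$. Thus $n=2v\log_2v+1$ and $T\le n^2$.

The polynomials on $\bbF^v$ of total degree at most $T-2$ form a space of functions of dimension
\[
\binom{v+T-2}v\ge(T/v)^v=2^{(n-1)/2}.
\]
Take as inputs a set of that many points of $\bbF^v$ whose evaluation functionals are linearly independent. Every labeling of these points by $0$ and $1$ extends to such a polynomial $p$.

The first upload maximally entangles the address with $\sE$ and leaves $s=0$. The later uploads and the trainable layers are the permutations
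\[
W_j(x)|a,s\rangle=|x+\zeta(a-x),\,s\rangle\quad(j\ge2),\qquad
U_j|a,s\rangle=|a,\,s\oplus\pi(p(a))\rangle\quad(j<T),
\]
and $U_T=I$. For an initial address $a$, the $T-1$ nontrivial layers visit the points $x+t(a-x)$, one for each $t\in\bbF\setminus\{0\}$. A univariate polynomial of degree at most $T-2$ sums to zero over $\bbF$. In characteristic two, the final answer bit is therefore
\[
\pi\Big(\sum_{t\ne0}p\big(x+t(a-x)\big)\Big)=\pi(p(x)),
\]
which is the label of $x$. This holds for every $a$, so the margin is $1$.

The state $\rho_1(x)$ is uniform on $N/2$ basis states, and all later gates permute the basis. Hence every $\rho_j(x)$ is $2/N$ times a projector, which gives $\rho_j(x)\preceq2I/N$. Moreover, for any input distribution,
\[
\Big(\tr\sqrt{\bbE_x\,\rho_j(x)^2}\Big)^2=\frac2N\Big(\tr\sqrt{\bbE_x\,\rho_j(x)}\Big)^2\le2,
\]
since $\tr\sqrt\rho\le\sqrt N$ for every state $\rho$ on $\sQ$. \qed

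\end{document}
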